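# The $L_1$ error in high and ultra high dimensional log-concave location families: maximum likelihood, minimaxity, and regularization

Claude

*Autonomous unpublished manuscript*

**Abstract:** DasGupta and Lahiri (2012) showed that the $L_1$ error of the maximum likelihood estimate of a Gaussian density with unknown mean in $\mathcal R^p$ passes through three phases, separated at $p\asymp n$. We prove this trichotomy for equivariant maximum likelihood in every location family generated by a known log-concave density. No smoothness, symmetry, independence of coordinates, or finite Fisher information is assumed, and no constant depends on the density.

Section 2 treats arbitrary $p\ge1$ and $n\ge2$. Every maximum likelihood estimate has squared Hellinger risk at most $(60p+8)/n$. For each individual family, the order $\min(p/n,1)$ is minimax among all estimates that are probability densities. Section 3 gives examples, including the uniform distribution on an arbitrary convex body.

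In Section 4, $p$ grows with $n$. The $L_1$ error of an equivariant maximum likelihood estimate tends to $0$ if $p/n\to0$, stays away from $0$ and $2$ if $p\asymp n$, and tends to $2$ if $p/n\to\infty$. One penalty, the same for all log-concave densities, restores consistency when the location vector has $s$ nonzero coordinates and $s\log(ep/s)=o(n)$.

*Keywords and phrases:* density estimation, $L_1$ error, log-concavity, maximum likelihood, minimaxity, convex geometry, sparsity.

## 1. Introduction

How many parameters can maximum likelihood afford before the fitted density stops resembling the true one? DasGupta and Lahiri (2012, Theorem 4.1) answered this question for $n$ observations from $N_p(\theta,I)$. The $L_1$ error tends to zero if $p=o(n)$, to $4\Phi(c/2)-2$ if $p=c^2n$, and to its largest possible value $2$ if $p/n\to\infty$. Their Theorem 4.2 shows that James–Stein shrinkage recovers consistency when $\|\theta\|$ is small. Both proofs start from a closed formula for the distance between two Gaussian densities.

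We show here that the three phases are a consequence of log-concavity alone. Let $f$ be any known log-concave density on $\mathcal R^p$, and let $X_1,\dots,X_n$ be iid with density $f_\theta=f(\cdot-\theta)$. For a maximum likelihood estimate (MLE) $\hat\theta$, we study

$$\rho_n=\int_{\mathcal R^p}|f_{\hat\theta}(x)-f_\theta(x)|\,dx. \tag{1.1}$$

The density may have kinks, jumps and dependent coordinates, and it may change arbitrarily with $n$. The MLE need not be unique or asymptotically normal.

Two earlier results are closest to ours. Koltchinskii and Wahl (2021, Theorem 3.1) bound $\|\hat\theta-\theta\|$ by a multiple of $\sqrt{p/n}$ in log-concave location families. They require $-\log f$ to be strictly convex with a bounded Lipschitz Hessian, the Fisher information to be bounded below, and $p/n$ to be small. Their constants depend on these bounds. Wang and Gao (2026, Claim 4) obtain a Hellinger bound for the MLE with universal constants and no smoothness, for symmetric log-concave densities with $p=1$. Our bounds have universal constants in every dimension, need no symmetry, and are matched from below for every $f$. In other directions, Kubokawa, Marchand and Strawderman (2017) prove dominance results under $L_1$ loss for spherically symmetric families. Gupta, Lee and Price (2023) bound the error of a smoothed location estimate through a smoothed Fisher information.

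The general theory of likelihood rates, as in Birgé and Massart (1993) and Wong and Shen (1995), needs a bound on bracketing entropy. Estimates built from tests, as in Le Cam (1973) and Birgé (2006), need only metric entropy. Since Hellinger balls are convex in our models, that theory leads to an upper bound of order $p/n$ for such estimates. It does not cover the MLE. Concavity of the log-likelihood does not by itself exclude logarithmic losses: in logistic regression the log-likelihood ratio statistic can be of order $p\log(en/p)$ (Chardon, Pathak and Zhivotovskiy (2026)). Our main tool, Theorem 2.1, is a maximal inequality for the likelihood ratio over a convex set. It uses log-concavity jointly in the observations and the parameter, and involves no bracketing or chaining.

Section 2 proves this inequality and the upper and lower bounds for fixed $n$ and $p$. Section 3 shows by examples that the exact $L_1$ rate and the limit at the threshold depend on $f$, so the Gaussian limit laws themselves cannot extend to the whole class. It also shows that smoothness and unimodality cannot replace log-concavity. Section 4 proves the trichotomy and an oracle inequality for a regularized estimate. In the Gaussian case this estimate is a hard thresholding rule, a method that DasGupta and Lahiri left for later study.

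## 2. Bounds for fixed sample size and dimension

Throughout, $n\ge2$ and $f$ is an upper semicontinuous log-concave probability density on $\mathcal R^p$. Every log-concave density has such a version. We write $|T|$ for the volume of $T$ in the space under discussion. Estimates are assumed measurable. A *density estimate* is an estimate whose values are probability densities on $\mathcal R^p$; these need not belong to the model.

For densities $g_1,g_2$, put

$$A(g_1,g_2)=\int\sqrt{g_1g_2},\qquad H^2=1-A,\qquad D=-\log A.$$

Then $H=\|\sqrt{g_1}-\sqrt{g_2}\|_2/\sqrt2$ is a metric and $H^2\le D$. The standard bounds $2(1-A)\le\|g_1-g_2\|_1\le2\sqrt{1-A^2}$ give

$$2H^2\le\|g_1-g_2\|_1\le\sqrt8\,H,\qquad A^2\le2-\|g_1-g_2\|_1\le2A. \tag{2.1}$$

We abbreviate $A(f,f_h)$ to $A(h)$, and define $H(h)$ and $D(h)$ in the same way.

Two classical facts will be used freely. Marginals of log-concave functions are log-concave (Prékopa (1973)). A log-concave function with a finite positive integral is bounded and decays exponentially. It follows that $A$ is log-concave and decays exponentially. Since $A(h-h')$ is the inner product of $\sqrt{f_h}$ and $\sqrt{f_{h'}}$, the function $A$ is also continuous, even and positive definite. Thus $D$ is convex with values in $[0,\infty]$, $D(0)=0$, and

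$$B_a=\{h:D(h)\le a\}$$

is a symmetric convex body for each $a>0$. The triangle inequality gives

$$H^2(h)\le4H^2(h/2)\le4D(h/2). \tag{2.2}$$

Almost surely, the maximizers of the likelihood form a nonempty compact convex set. An MLE is any measurable choice from this set. It is *equivariant* if translating the sample translates the estimate by the same vector. The lexicographically smallest maximizer is an example. Finally, let

$$L_j(h)=\prod_{i=1}^j\frac{f(X_i-\theta-h)}{f(X_i-\theta)}.$$

The law of this process does not depend on $\theta$. Its suprema over closed sets are measurable by upper semicontinuity.

### 2.1. The theorems

If $g$ is bounded and log-concave on a $d$-dimensional affine space, then

$$\sqrt{\sup g}\int\sqrt g\le2^d\int g. \tag{2.3}$$

To see this, integrate $\sqrt{g(h_0)g(h)}\le g((h_0+h)/2)$ over $h$, and take the supremum over $h_0$.

Our first lemma replaces the integral of a supremum by ordinary integrals. It is an inequality of the type of Rogers and Shephard (1958), and its proof uses the moment comparison of Berwald (1947) and Borell (1973). Related functional inequalities are in Alonso-Gutiérrez et al. (2019). When $W$ is a likelihood, $S$ is the integral of Shtarkov (1987).

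**Lemma 1.** *Let $V$ be an affine space of dimension $d\ge1$, and let $W$ be log-concave on $\mathcal R^N\times V$. Put*

$$I=\iint W\,dh\,dx,\qquad S=\int\sup_hW(x,h)\,dx,\qquad J=\int\Big(\int\sqrt{W(x,h)}\,dh\Big)^2dx.$$

*If $0<I<\infty$, then $S$ and $J$ are finite and positive, and $I^2\le SJ\le16^dI^2$.*

*Proof.* The first inequality follows from $\int W\,dh\le\sqrt{\sup_hW}\int\sqrt W\,dh$ and the Cauchy–Schwarz inequality.

For the second, consider the convex set $\{(x,t,h):W(x,h)>e^{-t}\}$, which has nonempty interior. Let $Q$ be its projection on the $(x,t)$ coordinates, and let $v(x,t)$ be the volume of its section over $(x,t)$. By the Brunn–Minkowski inequality, $v^{1/d}$ is concave on $Q$. It is positive on the interior of $Q$. With $d\mu=e^{-t}dt\,dx$, we have

$$\mu(Q)=S,\qquad\int v\,d\mu=I,\qquad T:=\int v^2d\mu=\iiint\min\{W(x,h),W(x,h')\}\,dh\,dh'\,dx.$$

For $s>0$, let $G(s)=\mu(v^{1/d}>s)$. This function is finite by Markov's inequality and log-concave by Prékopa's theorem. It is nonincreasing and positive near zero. Hence $S=G(0+)$ is finite and positive. Moreover,

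$$I=d\int_0^\infty s^{d-1}G(s)\,ds,\qquad T=2d\int_0^\infty s^{2d-1}G(s)\,ds.$$

Choose $\lambda>0$ so that $S\,d!\,\lambda^{-d}=I$, and put $R(s)=G(s)-Se^{-\lambda s}$. Then $\int s^{d-1}R(s)\,ds=0$. The function $\log(G(s)/S)+\lambda s$ is concave and tends to zero at zero. So there is a finite $s_0\ge0$ such that $R\ge0$ almost everywhere on $(0,s_0)$ and $R\le0$ almost everywhere on $(s_0,\infty)$. Therefore $\int(s^d-s_0^d)s^{d-1}R(s)\,ds\le0$, which gives

$$T\le S(2d)!\,\lambda^{-2d}=\binom{2d}{d}\frac{I^2}{S}\le4^d\frac{I^2}S.$$

Lastly, fix $x$ with $M=\sup_hW(x,h)>0$. Since $\min(a,b)\ge ab/M$ for $a,b\in[0,M]$, (2.3) gives

$$\iint\min\{W(x,h),W(x,h')\}\,dh\,dh'\ge\frac1M\Big(\int W\,dh\Big)^2\ge4^{-d}\Big(\int\sqrt W\,dh\Big)^2.$$

Thus $J\le4^dT$, and the lemma follows. □

The constant in Lemma 1 is free of $N$, which allows us to compare two sample sizes. At a single point $h$, one has $EL_n(h)^{1/2}=A(h)^n$. The next theorem gives a comparable bound for a whole convex set, whatever its size.

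**Theorem 2.1 (A Maximal Inequality).** *Let $C$ be a nonempty closed convex subset of a $d$-dimensional linear subspace $V$ of $\mathcal R^p$. Then*

$$E\sup_{h\in C}L_n(h)^{1/2}\le288^d\,\sup_{h\in C}A(h)^{n/2}. \tag{2.4}$$

*Consequently, for every $a\ge0$, with the supremum of the empty set taken as zero,*

$$E\sup\big\{L_n(h)^{1/2}:h\in V,\ D(h/2)\ge a\big\}\le1440^d\,e^{-na/2}. \tag{2.5}$$

*Proof.* We may take $\theta=0$ and $d\ge1$. Write $S_j=E\sup_CL_j^{1/2}$.

We first show that, for all $j\ge1$,

$$S_j\le E\sup_VL_j^{1/2}\le2^d. \tag{2.6}$$

Let $F=f^{\otimes j}$ and $\Delta=\{(h,\dots,h):h\in V\}\subset\mathcal R^{jp}$. For $y\in\Delta^\perp$, put $F^*(y)=\sup_{z\in\Delta}F(y+z)$. By (2.3),

$$E\sup_VL_j^{1/2}=\int_{\Delta^\perp}\sqrt{F^*(y)}\int_\Delta\sqrt{F(y+z)}\,dz\,dy\le2^d\int F=2^d.$$

Next, $X_1$ lies almost surely in the interior of the convex set $\{f>0\}$. On this event, $f(X_1-h)>0$ forces the interiors of $\{f>0\}$ and $\{f_h>0\}$ to meet, so that $A(h)>0$. We may therefore replace $C$ by the convex set $C\cap\{A>0\}$ without changing any $S_j$. If this set has at most one point, (2.4) is immediate.

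Otherwise, let $k\le d$ be the dimension of its affine hull. Apply Lemma 1 on that hull to

$$W_j(x,h)=1_C(h)\prod_{i=1}^j\sqrt{f(x_i)f(x_i-h)}.$$

The three integrals of the lemma are $S_j$ and

$$I_j=\int_CA^j\in(0,\infty),\qquad J_j=\int_{C\times C}\kappa^j,\qquad\text{where }\ \kappa(h,h')=\int f^{1/2}f_h^{1/4}f_{h'}^{1/4}.$$

The function $\kappa$ is log-concave, and $\kappa(h,h)=A(h)$.

Let $m=\lfloor n/2\rfloor$, $\lambda=m/n\ge1/3$, and $r=\sup_CA$. Clearly $I_n\le r^{n-m}I_m$. For $h_0\in C$, the map $z\mapsto\lambda z+(1-\lambda)(h_0,h_0)$ sends $C\times C$ into itself and has Jacobian $\lambda^{2k}$. Also,

$$\kappa\big(\lambda z+(1-\lambda)(h_0,h_0)\big)^n\ge\kappa(z)^mA(h_0)^{n-m}.$$

Integrating over $z$ and taking the supremum over $h_0$, we get $J_n\ge9^{-k}r^{n-m}J_m$. Now use the upper bound of Lemma 1 at sample size $n$ and the lower bound at sample size $m$:

$$S_n\le16^k\frac{I_n^2}{J_n}\le144^kr^{n-m}\frac{I_m^2}{J_m}\le144^kr^{n-m}S_m.$$

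Together with (2.6), this proves (2.4).

For $a=0$, (2.5) follows from (2.6). Let $a>0$, and let $\|\cdot\|_a$ be the norm on $V$ with unit ball $B_a\cap V$. By convexity of $D$ and continuity of $A$, we have $D(h)\ge a$ if and only if $\|h\|_a\ge1$. Take a $1/2$-net $\{u_l\}$ of the unit sphere of the dual norm, with at most $5^d$ points. If $D(h/2)\ge a$, then $\max_lu_l'h\ge\|h\|_a/2\ge1$. So $h$ lies in one of the half-spaces $C_l=\{g\in V:u_l'g\ge1\}$. On each $C_l$ we have $\|g\|_a\ge1$, and hence $A(g)\le e^{-a}$. Summing (2.4) over these half-spaces proves (2.5). □

**Theorem 2.2 (The Upper Bound).** *For every $\theta$ and $x\ge0$, the following holds with probability at least $1-e^{-x}$. Every $t\in\mathcal R^p$ whose likelihood is at least that of $\theta$ satisfies*

$$D\Big(\frac{t-\theta}2\Big)\le\frac{15p+2x}n,\qquad H^2(f_t,f_\theta)\le\frac{60p+8x}n. \tag{2.7}$$

*In particular, every MLE satisfies*

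$$E_\theta H^2(f_{\hat\theta},f_\theta)\le\frac{60p+8}n,\qquad E_\theta\rho_n^2\le\frac{544\,p}n.$$

*Proof.* Apply Markov's inequality to (2.5) with $V=\mathcal R^p$ and $a=(15p+2x)/n$, noting that $\log1440<7.5$. This gives the first bound in (2.7), and (2.2) gives the second. Integrating over $x$ and using (2.1) gives the bounds on expectations. □

For the lower bound we need to know that a small Hellinger ball has small volume. We use Theorem 1 of Bobkov and Chistyakov (2014). Write $M(Y)$ for the essential supremum of the density of a random vector $Y$ in $\mathcal R^d$. Their theorem says that, for independent $Y_1,\dots,Y_l$,

$$M(Y_1+\dots+Y_l)^{-2/d}\ge\frac1e\sum_{j=1}^lM(Y_j)^{-2/d}. \tag{2.8}$$

We combine it with a Fourier argument of a kind familiar from the study of concentration functions.

**Lemma 2.** *Let $\Lambda\ge0$ be continuous and positive definite on $\mathcal R^d$, with $\Lambda(0)=1$. Let $U,U'$ be independent and uniform on a set $T$ with $0<|T|<\infty$. Then, for every integer $k\ge1$,*

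$$\int\Lambda\ge\Big(\frac{2k}e\Big)^{d/2}|T|\,\big[E\Lambda(U-U')\big]^k.$$

*Proof.* By Bochner's theorem, $\Lambda$ is the characteristic function of a random vector $\xi$. Let $\chi$ be the characteristic function of $U$, and let $Y$ be the sum of $k$ independent copies of $U-U'$. Jensen's inequality gives

$$E\Lambda(Y)=E|\chi(\xi)|^{2k}\ge\big[E|\chi(\xi)|^2\big]^k=\big[E\Lambda(U-U')\big]^k.$$

On the other hand, $E\Lambda(Y)\le M(Y)\int\Lambda$, and $M(Y)\le(e/2k)^{d/2}/|T|$ by (2.8). □

**Theorem 2.3 (The Lower Bound).** *Let $V$ be a linear subspace of $\mathcal R^p$ of dimension $d\ge1$. For every density estimate $\hat f$ and every $\delta>0$,*

$$\inf_{\theta\in V}P_\theta\Big(D(\hat f,f_\theta)\le\frac{\delta d}n\Big)\le(11000\,\delta)^{d/2}. \tag{2.9}$$

*If $V=\mathcal R^p$ and $\hat f=f_{\hat\theta}$ with $\hat\theta$ equivariant, the bound holds at every $\theta$.*

*Proof.* We may assume $\delta\le1/4$. Put $F_t=f_t^{\otimes n}$ and $v=\int_VA^n\in(0,\infty)$. For a density $g$, let

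$$T_g=\{t\in V:A(g,f_t)\ge e^{-\delta d/n}\}.$$

This set is compact, because $A(g,f_t)$ is continuous in $t$ and vanishes at infinity. Suppose $|T_g|>0$, and let $U,U'$ be independent and uniform on $T_g$. By the Cauchy–Schwarz inequality in $L_2(\mathcal R^{np})$,

$$EA(U-U')^n=\big\|E\sqrt{F_U}\big\|_2^2\ge\Big(\int\sqrt{g^{\otimes n}}\;E\sqrt{F_U}\Big)^2\ge e^{-2\delta d}.$$

Apply Lemma 2 on $V$ with $\Lambda=A^n$ and $k=\lceil1/(4\delta)\rceil$. Since $1\le4\delta k\le2$, every density $g$ satisfies

$$|T_g|\le v\Big(\frac{e^{1+4\delta k}}{2k}\Big)^{d/2}\le v\,(2e^3\delta)^{d/2}. \tag{2.10}$$

Let $Q_R$ be the centered ball of radius $R$ in $V$. Apply Lemma 1 to $W(x,t)=1_{Q_R}(t)F_t(x)$. Here $I=|Q_R|$ and

$$J=\int_VA(h)^n\,|Q_R\cap(Q_R+h)|\,dh.$$

By dominated convergence, $J/|Q_R|\to v$ as $R\to\infty$. Fubini's theorem, (2.10) and Lemma 1 give

$$\frac1{|Q_R|}\int_{Q_R}P_t\big(t\in T_{\hat f}\big)\,dt\le\frac{S\,\sup_g|T_g|}{|Q_R|}\le16^d(2e^3\delta)^{d/2}\,\frac{v|Q_R|}J.$$

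Let $R\to\infty$. Since $512e^3<11000$, (2.9) follows. In the equivariant case the probability does not depend on $\theta$. □

**Remarks.** From now on, let $c_0=1/44000$. With $\delta=c_0$, the right side of (2.9) is $2^{-d}$. Since $H^2=1-e^{-D}$, the last two theorems give, for every log-concave $f$ and every MLE,

$$\frac{c_0}4\min\Big(\frac pn,1\Big)\le\inf_{\hat f}\sup_\theta E_\theta H^2(\hat f,f_\theta)\le\sup_\theta E_\theta H^2(f_{\hat\theta},f_\theta)\le68\min\Big(\frac pn,1\Big). \tag{2.11}$$

The infimum is over density estimates. Thus all log-concave location families of a given dimension are equally hard in Hellinger distance, up to a universal factor. We have not tried to optimize the constants.

## 3. Examples

The first two examples show how the $L_1$ error varies within the log-concave class. The third shows what can happen outside it.

**Example 1 (An Arbitrary Convex Body).** Let $f$ be uniform on a convex body $\Omega\subset\mathcal R^p$. The maximizers of the likelihood are the vectors $t$ for which $\Omega+t$ contains the sample. Here

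$$A(h)=\frac{|\Omega\cap(\Omega+h)|}{|\Omega|},\qquad\|f_h-f\|_1=2H^2(h).$$

By Theorem 2.2, with probability at least $1-e^{-x}$, every translate containing the sample misses at most a fraction $(60p+8x)/n$ of the true body. By (2.1) and (2.11), the minimax $L_1$ risk has order $\min(p/n,1)$ for every $\Omega$, and every MLE attains this order.

A Vapnik–Chervonenkis bound could not give this conclusion. The translates of a convex body can have infinite VC dimension already in $\mathcal R^3$ (Naszódi and Taschuk (2010)).

**Example 2 (The Limit at the Threshold).** Let $f(x)=\exp(-\sum_jx_j)$ on $[0,\infty)^p$. The MLE is the coordinatewise minimum, and the coordinates of $n(\hat\theta-\theta)$ are independent standard exponentials. For $h\ge0$ we have $\int\min(f,f_h)=\exp(-\sum_jh_j)$. Therefore

$$\rho_n=2\big(1-e^{-G_p/n}\big),\qquad G_p\sim\text{Gamma}(p,1).$$

If $p/n\to c^2\in(0,\infty)$, then $\rho_n\to2(1-e^{-c^2})$ in probability, whereas the Gaussian limit is $4\Phi(c/2)-2$. If $p\to\infty$ and $p=o(n)$, then $\rho_n$ is asymptotic to $2p/n$ here, and to $\sqrt{2p/(\pi n)}$ in the Gaussian case.

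**Example 3 (Smoothness and Unimodality Do Not Suffice).** Narrow spikes are a well known source of trouble for likelihood methods; see Le Cam (1990) and Birgé (2006). In this example only, $f$ is not log-concave. Take $p=\lceil\log n\rceil$, $\theta=0$, and let $f$ be the density of

$$(1-n^{-2})N_p(0,I)+n^{-2}N_p(0,\sigma^2I).$$

It is smooth and radially decreasing. With probability at least $1-1/n$, the sample coincides with a standard Gaussian sample $Z_1,\dots,Z_n$.

Fix $n$ and the $Z_i$, and let $\sigma\to0$. The likelihood at $Z_1$ tends to infinity. It remains uniformly bounded over the points at distance at least $1/2$ from all the $Z_i$. So for a small enough $\sigma=\sigma_n$, with probability at least $1-2/n$, every MLE is within $1/2$ of some $Z_i$. Also,

$$P\big(\min_i\|Z_i\|\le1\big)\le n/\Gamma(p/2+1)\to0.$$

Hence $\|\hat\theta\|\ge1/2$ with probability tending to one. On this event, the Gaussian formula (DasGupta and Lahiri (2012, Lemma 1)) gives $\rho_n\ge4\Phi(1/4)-2-4n^{-2}$. Maximum likelihood is thus inconsistent although $p$ grows only logarithmically.

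## 4. Increasing dimensions

We now let $n\to\infty$. The dimension $p$, the log-concave density $f$, and the vector $\theta$ may all depend on $n$, with no relation between the densities at different $n$.

To define the regularized estimate, let $\|t\|_0$ be the number of nonzero coordinates of $t$. Put $w(0)=0$ and $w(s)=s\log(ep/s)$ for $1\le s\le p$. Let $\tilde\theta$ be any measurable maximizer of

$$\sum_{i=1}^n\log f(X_i-t)-20\,w(\|t\|_0), \tag{4.1}$$

and write $\tilde\rho_n=\|f_{\tilde\theta}-f_\theta\|_1$. A maximizer exists, since (4.1) is upper semicontinuous and tends to $-\infty$ as $\|t\|\to\infty$. Penalties of this shape were studied for Gaussian models by Birgé and Massart (2001).

### 4.1. Preview of the results

(a) Equivariant maximum likelihood is consistent in $L_1$ exactly when $p=o(n)$. Its error then lies between the orders $p/n$ and $\sqrt{p/n}$. Example 2 shows that both ends occur.

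(b) When $p\asymp n$, the fitted and true densities remain apart, but they share a nonvanishing amount of mass.

(c) When $p/n\to\infty$, their common mass is exponentially small in $p/n$.

(d) No density estimate can move the threshold uniformly in $\theta$.

(e) If $\theta$ has $s$ nonzero coordinates, regularization replaces $p$ by $1+s\log(ep/s)$ in the order of the risk bound. Neither $s$ nor the size of these coordinates needs to be known.

### 4.2. The theorems

Most of the trichotomy follows from Section 2. The exception is that $\rho_n$ stays away from $2$ when $p/n$ is a large constant. In that range the Hellinger bound in (2.7) is vacuous, and a bound on $D(h/2)$ does not control $D(h)$. We therefore need a finer covering than the one in Theorem 2.1.

We use the following theorem of Milman (1986); see also Pisier (1989, Chapter 7). There is a universal $K_0\ge1$ such that every symmetric convex body in $\mathcal R^p$ can be covered by at most $K_0^p$ translates of some centered ellipsoid of the same volume. The last step of the next proof is the Gaussian packing argument for the dual Sudakov inequality (Ledoux and Talagrand (1991, Chapter 3)).

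**Lemma 3.** *There is a universal constant $K_1$ with the following property. Let $a>0$, let $k\ge1$ be an integer, and let $q\ge\max(p,ka)$. Put $b=K_1ka$. Then $B_a$ can be covered by at most $e^{K_1q}$ translates of $2k^{-1/2}B_b$.*

*Proof.* After a linear change of coordinates, we may assume that Milman's ellipsoid $\mathcal E$ for $B_a$ is the Euclidean unit ball. The function $z\mapsto|B_a\cap(\mathcal E+z)|$ is even and log-concave, so it is largest at zero. Hence $|B_a\cap\mathcal E|\ge K_0^{-p}|\mathcal E|$. Let $T=\frac12(B_a\cap\mathcal E)$. Since $|\mathcal E|\ge(2/\sqrt p)^p$, we have $|T|\ge(K_0\sqrt p)^{-p}$.

Put $m=\lfloor q/(ka)\rfloor\ge1$, so that $q/2\le mka\le q$. The function

$$\Lambda(h)=A(h)^m\exp\big(-p\|h\|^2/(2k)\big)$$

is a product of positive definite functions, and so is positive definite. On $T-T=B_a\cap\mathcal E$ we have $\Lambda^k\ge e^{-q-p/2}$. Let $G\sim N_p(0,I/p)$ and $\beta=2+\log(\sqrt\pi K_0)$. Lemma 2 gives

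$$EA(\sqrt k\,G)^m=\Big(\frac p{2\pi k}\Big)^{p/2}\int\Lambda\ge(\sqrt\pi\,eK_0)^{-p}e^{-q}\ge e^{-\beta q}.$$

Take $K_1=2\beta+2$ and $Z=k^{-1/2}B_b$. Outside $B_b$ we have $A^m\le e^{-mb}\le e^{-(\beta+1)q}$. As $q\ge1$, it follows that

$$P(G\in Z)\ge e^{-\beta q}-e^{-(\beta+1)q}\ge e^{-(\beta+1)q}.$$

For $z\in\mathcal E$, the symmetry of $Z$ gives

$$P(G\in z+Z)=e^{-p\|z\|^2/2}\,E\big[\cosh(p\,z'G)1_Z(G)\big]\ge e^{-(\beta+2)q}.$$

So a maximal family of disjoint sets $z_l+Z$ with $z_l\in\mathcal E$ has at most $e^{(\beta+2)q}$ members. By maximality, the sets $z_l+2Z$ cover $\mathcal E$. Thus $B_a$ is covered by at most $K_0^pe^{(\beta+2)q}\le e^{K_1q}$ translates of $2Z$. □

**Theorem 4.1 (The Trichotomy for Log-Concave Families).** *Consider any sequence of log-concave location families and of vectors $\theta$. Let $\hat\theta$ be an equivariant MLE.*

*(a) (Below the threshold). We have $\rho_n\to0$ in probability if and only if $p/n\to0$. Whenever $p\le n$,*

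$$P_\theta\Big(c_0\frac pn\le\rho_n\le24\sqrt{\frac pn}\Big)\ge1-2^{1-p}.$$

*(b) (At the threshold). For each $\alpha\ge1$ there is an $\eta>0$, depending only on $\alpha$, such that if $1/\alpha\le p/n\le\alpha$ for all large $n$, then*

$$P_\theta(\eta\le\rho_n\le2-\eta)\to1.$$

*(c) (Above the threshold). For all $p\ge1$ and $n\ge2$,*

$$P_\theta\big(\rho_n\ge2-2e^{-c_0p/n}\big)\ge1-2^{-p}. \tag{4.2}$$

*In particular, $\rho_n\to2$ in probability if $p/n\to\infty$.*

*(d) (Other estimates). For all $p\ge1$, $n\ge2$ and every density estimate $\hat f$, there is a $\theta$ such that*

$$P_\theta\big(\|\hat f-f_\theta\|_1\ge2-2e^{-c_0p/n}\big)\ge1-2^{1-p}.$$

*The upper bounds on $\rho_n$ hold for every MLE, equivariant or not.*

*Proof.* Parts (c) and (d) follow from (2.1) and Theorem 2.3 with $V=\mathcal R^p$ and $\delta=c_0$.

Consider part (a). If $p/n\to0$, then $E_\theta\rho_n^2\to0$ by Theorem 2.2. Otherwise $p/n$ is bounded away from zero along a subsequence, and (4.2) rules out consistency. For the displayed bound, Theorem 2.2 with $x=p$ gives $\rho_n^2\le544p/n$ with probability at least $1-e^{-p}$. The lower bound follows from (4.2), since $2-2e^{-u}\ge u$ for $0\le u\le1$.

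The lower bound in part (b) also follows from (4.2). For the upper bound, we prove that there is a universal $K_2$ such that

$$P_\theta\big(D(\hat\theta-\theta)>e^{K_2\alpha}\big)\le2e^{-n} \tag{4.3}$$

whenever $p\le\alpha n$ and $n\ge n_0(\alpha)$. This suffices, because $2-\rho_n\ge e^{-2D(\hat\theta-\theta)}$ by (2.1).

Write $h=\hat\theta-\theta$, and set

$$q=\alpha n,\qquad a=17\alpha,\qquad a_1=2(K_1+7)\alpha.$$

By (2.7) with $x=n$, we have $h\in2B_a$ with probability at least $1-e^{-n}$. Let $k$ be the smallest positive integer for which

$$\varepsilon:=\frac8{\sqrt k}\le\frac{e^{-2a_1}}{16a_1}.$$

Take $n_0(\alpha)=17k$, so that $q\ge\max(p,ka)$. By Lemma 3, $2B_a$ is covered by at most $e^{K_1q}$ nonrandom translates of $(\varepsilon/2)B_b$, where $b=K_1ka$.

Call a translate *remote* if $D\ge a_1$ at all of its points. Each translate is closed and convex, and $L_n(h)\ge1$. By (2.4) and Markov's inequality, the probability that $h$ lies in a remote translate is at most

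$$e^{K_1q}\,288^p\,e^{-na_1/2}\le e^{-n}.$$

So, with probability at least $1-2e^{-n}$, there is a point $g$ with $D(g)<a_1$ and $h-g\in\varepsilon B_b$.

Put $g_1=g/(1-\varepsilon)$. Since $\varepsilon\le1/2$, convexity gives $H^2(g_1-g)\le D(g_1-g)\le2\varepsilon a_1$. By the Cauchy–Schwarz inequality,

$$|A(g_1)-A(g)|\le\sqrt2\,H(g_1-g)\le2\sqrt{\varepsilon a_1}\le\tfrac12e^{-a_1}.$$

Hence $D(g_1)\le a_1+\log2$. Finally, $h$ is the convex combination $(1-\varepsilon)g_1+\varepsilon\cdot\frac{h-g}{\varepsilon}$, so

$$D(h)\le a_1+\log2+b.$$

As $k\le1+(128a_1e^{2a_1})^2$, the right side is at most $e^{K_2\alpha}$ for a universal $K_2$. This proves (4.3). □

**Remarks.** Some condition on the choice of maximizer is needed for the lower bounds to hold at every $\theta$. In Example 1, an MLE that returns $0$ whenever $0$ maximizes the likelihood makes no error at $\theta=0$.

We do not claim that the dependence on $\alpha$ in (4.3) is sharp. When $p/n\to\infty$, Theorem 2.2 gives $D((\hat\theta-\theta)/2)=O_P(p/n)$. We do not know whether the same always holds for $D(\hat\theta-\theta)$.

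By part (d), consistency beyond the threshold requires information about $\theta$. The last theorem shows that sparsity is enough in every log-concave family. Its proof combines Theorem 2.1 with the penalization argument of Barron and Cover (1991) and Barron, Birgé and Massart (1999). Write $\mathrm{KL}(\theta,t)=\int f_\theta\log(f_\theta/f_t)\in[0,\infty]$.

**Theorem 4.2 (Regularization in Log-Concave Families).** *Let $f$ be any log-concave density on $\mathcal R^p$, let $n\ge2$ and $\theta\in\mathcal R^p$, and let $\tilde\theta$ maximize (4.1).*

*(a) (Approximate sparsity).*

$$\frac18E_\theta\tilde\rho_n^{\,2}\le E_\theta H^2(f_{\tilde\theta},f_\theta)\le\inf_{t\in\mathcal R^p}\Big\{8\,\mathrm{KL}(\theta,t)+\frac{160\,w(\|t\|_0)+136}n\Big\}.$$

*(b) (Exact sparsity). If $\|\theta\|_0=s$, then for every $x\ge0$,*

$$P_\theta\Big(H^2(f_{\tilde\theta},f_\theta)>\frac{160\,w(s)+136+16x}n\Big)\le e^{-x}.$$

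*In particular, $\tilde\rho_n\to0$ in probability whenever $w(s)=o(n)$.*

*Proof.* Let $V$ be a linear subspace of dimension $d$, and let $Y_a$ denote the supremum in (2.5). By (2.2), $a\le H^2(h)/4$ implies $a\le D(h/2)$. Also,

$$e^{nH^2(h)/16}=1+\int_0^{H^2(h)/4}\frac n4e^{na/4}\,da.$$

Multiplying by $L_n(h)^{1/2}$ and using (2.5), we get

$$E\sup_{h\in V}L_n(h)^{1/2}e^{nH^2(h)/16}\le EY_0+\int_0^\infty\frac n4e^{na/4}\,EY_a\,da\le2\cdot1440^d. \tag{4.4}$$

For $\mathcal S\subset\{1,\dots,p\}$, let $V_{\mathcal S}$ be the span of $\theta$ and the coordinate vectors indexed by $\mathcal S$. Its dimension is at most $\#\mathcal S+1$. Define

$$\Xi=\sum_{\mathcal S}e^{-10w(\#\mathcal S)}\sup_{h\in V_{\mathcal S}}L_n(h)^{1/2}e^{nH^2(h)/16}.$$

We have $\binom pj\le e^{w(j)}$, $w(j)\ge j$, and $\log1440<8$. So (4.4) gives

$$E\,\Xi\le2880\sum_{j=0}^p1440^je^{-9w(j)}\le2880\sum_{j\ge0}e^{-j}<e^{8.5}.$$

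The vector $\tilde\theta-\theta$ lies in $V_{\mathcal S}$ when $\mathcal S$ is the support of $\tilde\theta$. This and the maximizing property of $\tilde\theta$ give, for every $t$,

$$\begin{aligned}nH^2(\tilde\theta-\theta)&\le16\log\Xi-8\log L_n(\tilde\theta-\theta)+160\,w(\|\tilde\theta\|_0)\\&\le16\log\Xi-8\log L_n(t-\theta)+160\,w(\|t\|_0).\end{aligned}$$

For part (a), take expectations, using $E\log\Xi\le8.5$ and $E[-\log L_n(t-\theta)]=n\,\mathrm{KL}(\theta,t)$, and then apply (2.1). For part (b), take $t=\theta$ and apply Markov's inequality to $\Xi$. □

**Remarks.** Apply Theorem 2.3 to a coordinate subspace of dimension $s$. It shows that, for every log-concave $f$, the worst squared Hellinger risk of any density estimate over $s$-sparse vectors is at least a universal multiple of $\min(s/n,1)$. Thus Theorem 4.2 is always within a factor of order $\log(ep/s)$ of the minimax risk. The approximation term in part (a) helps only where the Kullback–Leibler divergence is finite; in Example 1 this requires $t=\theta$. We make no claim about the cost of computing $\tilde\theta$ for a general $f$.

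For $N_p(\theta,I)$, the estimate $\tilde\theta$ keeps a data-dependent number of the coordinates of $\overline X$ that are largest in absolute value, and sets the rest to zero. The choices $t=0$ and $t=\theta$ in part (a) give

$$\tilde\rho_n=O_P\Big(\min\Big\{\|\theta\|,\sqrt{w(\|\theta\|_0)/n}\Big\}+n^{-1/2}\Big).$$

Since $w\le p$, this is no larger in order than the James–Stein error in any of the cases of Theorem 4.2 of DasGupta and Lahiri (2012). It can be much smaller. If $p=n$ and $\theta=(1,0,\dots,0)'$, the James–Stein density estimate is inconsistent by part (c) of their theorem, while $\tilde\rho_n=O_P(\sqrt{(\log n)/n})$.
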